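# DAG-Structured Clustering Recovers Any Fixed Number of Hierarchies from Additive Similarities

Claude

*Autonomous unpublished manuscript*

## Abstract

A DAG can hold clusters that no single tree can, but when can those clusters be found from data? We study similarities that add up the positive weights of the ground-truth clusters shared by two points. The ground truth may be any union of $d$ hierarchies or, more generally, any family in which no point lies in more than $d$ incomparable clusters. Classical results of Bandelt and Dress handle two hierarchies and fail for three.

For every fixed $d$, we give a polynomial-time algorithm whose output DAG contains every ground-truth cluster. If each similarity is perturbed by at most $\delta$, it still contains every cluster of weight above $8\delta$. On $N$ points it has $O_d(N^{2^{O(d\log d)}})$ nodes, and we prove that $\Omega_d(N^{2^{d-3}})$ are necessary for $d\ge3$. For unions of a fixed number of hierarchies, a polylogarithmic average number of clusters per point suffices for a per-point Jaccard score of $1-\varepsilon$ on every partition into such clusters. For covers with at most $d$ labels per point, $O_d(N)$ nodes suffice for exact recovery, even for non-additive similarities that increase with the set of shared labels.

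## 1 Introduction

Data is often organized in several ways at once. Documents have a hierarchy of topics, another of places and another of dates, and a similarity between documents mixes all three. Monath et al. (2021) propose DAG-structured clustering to represent such alternatives. Their algorithm, LLAMA, merges nearest neighbors into a DAG with $O(N^2)$ nodes. They evaluate it on overlapping ground truths, but their guarantees concern one flat partition under (noisy) model-based separation.

We address the question behind their proposal: if a similarity mixes several clusterings, can we compute a small DAG that contains all of them? We use the additive model of Shepard and Arabie (1979), which is a different assumption from model-based separation. We assume nothing about cluster sizes, ratios of weights or randomness in the data. A light cluster can therefore cut across much heavier ones, and its members need not be near neighbors.

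**Contributions.** Let $d$ be fixed.

1. **Exact recovery (Theorem 1).** Suppose the similarity is additive up to error $\delta$, and no point lies in more than $d$ incomparable clusters. In polynomial time we compute a DAG containing every cluster of weight above $8\delta$.
2. **Lower bounds (Theorem 2, Proposition 3).** The exponent of $N$ in the size of such a DAG must be exponential in $d$. For three or more hierarchies, a method that sees only the ranking of the similarities needs $2^N-1$ nodes.
3. **Near-linear size (Theorem 3).** In the same model, suppose the ground truth is a union of $d$ hierarchies. One DAG with an average of $\mathrm{poly}(\log N/\varepsilon)$ clusters per point has Jacc/pt at least $1-\varepsilon$ for every partition into clusters of weight above $8\delta$.
4. **Multi-label covers (Theorem 4).** Suppose each point has at most $d$ labels, and the similarity is, up to error $\delta$, a function of the shared labels that grows by more than $4\delta$ with each one. Then $O_d(N)$ nodes, found in time $O_d(N^2)$, contain every cluster.

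These DAGs also contain nodes outside the ground truth. This is unavoidable, since different ground truths can give the same similarity. The algorithms establish what is possible in polynomial time, and their constants are far too large for practical use.

## 2 Algorithmic Details

### 2.1 Ground Truth & Similarity Functions

Let $X$ be a dataset of $N\ge2$ points. A *DAG-structured clustering* is a family of nonempty subsets of $X$ that includes $X$ and all singletons. Its edges are the covering relations of inclusion. A *hierarchy* is a family in which any two sets are nested or disjoint.

**Definition 1 (Width).** A family $\mathcal F$ of nonempty sets has *width at most $d$* if no point belongs to $d+1$ members that are pairwise incomparable under inclusion.

A union of $d$ hierarchies has width at most $d$. So does a cover with at most $d$ labels per point.

**Definition 2 (Additive similarity).** A symmetric similarity $s$ is *$(d,\delta)$-additive with ground truth $\mathcal F$* if $\mathcal F$ has width at most $d$ and there are weights $w_C>0$ and offsets $u(x)\in\mathbb R$ such that

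$$\Big|\,s(x,y)-u(x)-u(y)-\sum_{C\in\mathcal F:\ x,y\in C}w_C\Big|\le\delta\qquad\text{for all }x\ne y. \tag{1}$$

For example, embed $x$ as $\sum_{C\ni x}v_C$ for orthogonal nonzero vectors $v_C$. Both the inner product and the negative squared distance are then additive.

The restriction of $s$ to any $Y\subseteq X$ is again $(d,\delta)$-additive. Its ground truth consists of the nonempty *traces* $C\cap Y$, with the weights of equal traces added. Width does not increase, because incomparable traces come from incomparable sets.

Our algorithms receive $s$, $d$ and $\delta$, and nothing else about the ground truth. We take $d\ge2$ and count arithmetic operations on $s$ at unit cost. The notation $O_d$ hides factors that depend only on $d$.

### 2.2 Orthogonal Pairs & Admissible Clusters

A *pair* is an ordered pair of distinct points. For a set $B$ and a pair $p=(a,b)$, write

$$B(p)=\mathbb I[a\in B]-\mathbb I[b\in B].$$

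We say that $B$ *splits* $p$ if $B(p)\ne0$. For disjoint pairs $p=(a,b)$ and $q=(a',b')$, define

$$\langle p,q\rangle=s(a,a')+s(b,b')-s(a,b')-s(b,a').$$

The offsets cancel, so (1) gives

$$\Big|\,\langle p,q\rangle-\sum_{B\in\mathcal F}w_B\,B(p)B(q)\Big|\le4\delta. \tag{2}$$

Call $p$ and $q$ *orthogonal* if they are disjoint and $|\langle p,q\rangle|\le4\delta$. Reversing a pair preserves orthogonality. By (2), two disjoint pairs are orthogonal whenever no member of $\mathcal F$ splits both.

Set

$$M(z)=\lceil100\,dz\ln(2dz)\rceil,\qquad k=(2M(2))^{2d}=2^{O(d\log d)}.$$

**Definition 3 (Admissible set).** A set $C\subseteq Y$ is *admissible in $Y$* if there are no $k+1$ mutually orthogonal pairs in $Y$ that are all split by $C$. When $Y=X$ we simply say *admissible*.

If $C$ is admissible in $Y$ and $Y'\subseteq Y$, then $C\cap Y'$ is admissible in $Y'$. We can therefore list the admissible sets by inserting one point at a time.

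> **Algorithm 1.** Order the points $x_1,\dots,x_N$ and set $\mathcal A_0=\{\emptyset\}$.
>
> For $i=1,\dots,N$, form the sets $C$ and $C\cup\{x_i\}$ for each $C\in\mathcal A_{i-1}$. Let $\mathcal A_i$ consist of those that are admissible in $\{x_1,\dots,x_i\}$.
>
> Return $\mathcal D=\mathcal A_N\setminus\{\emptyset\}$.

By induction, $\mathcal D$ is exactly the family of nonempty admissible sets. It includes $X$ and all singletons.

## 3 Theoretical Analysis

We show that ground-truth clusters of weight above $8\delta$ are admissible, and that there are few admissible sets. Both facts rest on Lemma 2.

### 3.1 Families of Bounded Width

The *atoms* of a list of sets are the classes of points that belong to exactly the same sets in the list.

**Lemma 1.** Given a family $\mathcal F$ of width at most $d$ on $n$ points:

1. $|\mathcal F|\le dn(1+\ln n)$;
2. any $t$ members of $\mathcal F$ have at most $\sum_{i\le d}\binom ti$ atoms.

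*Proof.* Distinct sets of the same size are incomparable. Each point thus lies in at most $d$ members of size $j$, so there are at most $dn/j$ such members. Summing over $j$ proves (1).

For (2), consider those of the $t$ sets that contain a given point. They are determined by the minimal ones among them, of which there are at most $d$. □

**Lemma 2.** Given a family $\mathcal F$ of width at most $d$, let $\mu$ be a distribution on pairs and let $z\ge2$. Suppose that, with probability at least $1/z$, two independent samples from $\mu$ are split by a common member of $\mathcal F$. Then some member of $\mathcal F$ splits a sample with probability at least $1/M(z)$.

*Proof.* Write $M=M(z)$, and suppose that every member splits a sample with probability below $1/M$. For every two pairs that are split by a common member, fix one such member as their *witness*.

Draw $p_1,\dots,p_M$ independently. Call $\{i,j\}$ *private* if $p_i$ and $p_j$ have a witness and it splits no $p_l$ with $l\notin\{i,j\}$. Each $\{i,j\}$ is private with probability at least

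$$\frac1z\Big(1-\frac1M\Big)^{M-2}\ge\frac1{ez}.$$

The witnesses of different private index sets split different samples. They therefore have different traces on the at most $2M$ sampled points. Taking expectations and using Lemma 1,

$$\frac1{ez}\binom M2\le2dM(1+\ln2M),\qquad\text{that is,}\qquad M-1\le4e\,dz\,(1+\ln2M).$$

Put $y=dz\ge2$. Since $M\le101y\ln2y$, we have $1+\ln2M\le\ln101+2\ln2y\le6\ln2y$. Hence $M-1\le66y\ln2y$, which contradicts $M\ge100y\ln2y$. □

### 3.2 Recovery Analysis

Call pairs $p$ and $q$ *opposed* if $B(p)B(q)=-1$ for some $B\in\mathcal F$. Only opposed pairs have a negative term in (2).

**Lemma 3.** Given a family $\mathcal F$ of width at most $d$, any set $P$ of mutually opposed pairs has $|P|\le k$.

*Proof.* Assume $P\neq\emptyset$, and let $P_0=P$. While $|P_{j-1}|\ge2$, we construct $P_j$ as follows.

Let $\mathcal F_j$ consist of the members of $\mathcal F$ that take both values $+1$ and $-1$ on $P_{j-1}$. Two uniform samples from $P_{j-1}$ are distinct with probability at least $1/2$, and in that case a member of $\mathcal F_j$ splits both. Lemma 2, applied to $\mathcal F_j$, gives $B_j\in\mathcal F_j$ that splits at least a $1/M(2)$ fraction of $P_{j-1}$. Let $P_j$ be the pairs of $P_{j-1}$ on which $B_j$ takes its more frequent nonzero value. Then

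$$\frac{|P_{j-1}|}{2M(2)}\le|P_j|<|P_{j-1}|.$$

The process ends with $P_\ell=\{(a,b)\}$ for some $\ell$.

Let $i<j\le\ell$. On $P_{j-1}$, the set $B_i$ takes a constant nonzero value, while $B_j$ takes both signs. Some pair therefore has one point in $B_i\setminus B_j$ and the other in $B_j\setminus B_i$. Thus $B_1,\dots,B_\ell$ are pairwise incomparable. Each contains $a$ or $b$, so $\ell\le2d$ and $|P|\le(2M(2))^{2d}=k$. □

**Lemma 4.** Given a $(d,\delta)$-additive similarity with ground truth $\mathcal F$, every $C\in\mathcal F$ with $w_C>8\delta$ is admissible.

*Proof.* Suppose $C$ splits $k+1$ mutually orthogonal pairs. Reverse pairs as needed so that $C(p)=1$ for all of them. By Lemma 3, two of them, $p$ and $q$, are not opposed. All terms of the sum in (2) are then nonnegative, and the term for $C$ equals $w_C$. So $\langle p,q\rangle\ge w_C-4\delta>4\delta$, contradicting orthogonality. □

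### 3.3 Complexity

Let $\mathcal F^+$ be $\mathcal F$ together with all singletons. It also has width at most $d$. The next lemma shows that every admissible set can be described by a bounded number of members of $\mathcal F^+$.

**Lemma 5.** There is $\tau=2^{O(d\log d)}$ with the following property. Given a $(d,\delta)$-additive similarity with ground truth $\mathcal F$, every admissible set is a union of atoms of at most $\tau$ members of $\mathcal F^+$.

*Proof.* Let $C$ be admissible. The cases $C=\emptyset$ and $C=X$ are trivial, so assume that $P=C\times(X\setminus C)$ is nonempty. We look for a few members of $\mathcal F^+$ that together split every pair in $P$.

**Step 1: one set splits many pairs.** Suppose no member of $\mathcal F^+$ splits both $p$ and $q$. Then $p$ and $q$ are disjoint, since the singleton of a shared point would split both. By (2) they are orthogonal.

As $C$ is admissible, any $k+1$ pairs from $P$, with repetitions allowed, therefore include two that are split by a common member of $\mathcal F^+$. By a union bound, two independent samples from any distribution on $P$ have this property with probability at least $\binom{k+1}2^{-1}\ge k^{-2}$. Lemma 2 gives a member of $\mathcal F^+$ that splits a sample with probability at least $\beta=1/M(k^2)$.

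**Step 2: duality.** For $p\in P$, let $R_p=\{B\in\mathcal F^+:B\text{ splits }p\}$. By Step 1 and the minimax theorem, there is a distribution $\nu$ on $\mathcal F^+$ with $\nu(R_p)\ge\beta$ for every $p\in P$.

**Step 3: rounding.** Among any $10d$ members of $\mathcal F^+$, those that split $(a,b)$ are determined by the atoms containing $a$ and $b$. By Lemma 1 there are at most $(10e)^{2d}<2^{10d}$ possibilities. The set system $\{R_p\}$ therefore has VC dimension below $10d$.

The $\varepsilon$-net theorem (Haussler and Welzl, 1987) says that, for a set system of VC dimension at most $v$ and any distribution, some $O((v/\beta)\log(v/\beta))$ elements meet every set of measure at least $\beta$. We obtain

$$\tau=O\big((d/\beta)\log(d/\beta)\big)=2^{O(d\log d)}$$

members of $\mathcal F^+$ that together split all of $P$. None of their atoms meets both $C$ and its complement. □

**Proposition 1** *(Space Complexity).* Given a $(d,\delta)$-additive similarity and a nonempty $Y\subseteq X$, the number of sets admissible in $Y$ is $O_d(|Y|^{2\tau})$.

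*Proof.* Apply Lemma 5 to the restriction of $s$ to $Y$. By Lemma 1 there are at most $(d|Y|^2+1)^\tau$ choices of the sets. Each choice has at most $(\tau+1)^d$ atoms, and hence $O_d(1)$ unions of atoms. □

**Proposition 2** *(Time Complexity).* Given a $(d,\delta)$-additive similarity, Algorithm 1 takes time $O_d(N^{2\tau+2k+3})$.

*Proof.* Each of the $N$ iterations tests $O_d(N^{2\tau})$ sets. Each test examines at most $N^{2k+2}$ lists of $k+1$ pairs. □

**Theorem 1.** Given a dataset of $N$ points and a $(d,\delta)$-additive similarity with ground truth $\mathcal F$, let $\mathcal D$ be the DAG-structured clustering produced by Algorithm 1. Then $\mathcal D$ contains every $C\in\mathcal F$ with $w_C>8\delta$. In particular, $\mathcal F\subseteq\mathcal D$ when $\delta=0$. The size of $\mathcal D$ and the running time are $O_d(N^{2^{O(d\log d)}})$.

*Proof.* Combine Lemma 4 with Propositions 1 and 2. □

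The tolerated noise does not depend on $d$ or $N$. The theorem also applies to distances.

**Corollary 1.** Fix $d$. Given a rational metric $\rho$ that is promised to be a sum of $d$ tree pseudometrics, one can list in polynomial time a family of cuts that includes every positive-length cut of every such decomposition. One can also compute an isometric embedding of $\rho$ into $\ell_1$ in polynomial time.

*Proof.* Root the trees. For each edge of positive length, let $C$ be the set of points below it, discarding empty sets, and give $C$ that length as its weight. Then

$$\rho(x,y)=\sum_Cw_C\,\big|\mathbb I[x\in C]-\mathbb I[y\in C]\big|.$$

So $-\rho/2$ is $(d,0)$-additive, with $u(x)=-\frac12\sum_{C\ni x}w_C$. Theorem 1 gives the list. Linear programming then finds nonnegative weights on the list that satisfy the displayed equations. The coordinates $w_C\,\mathbb I[x\in C]$ form the embedding. □

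Without such a promise, deciding $\ell_1$-embeddability is NP-complete (Avis and Deza, 1991).

### 3.4 Lower Bounds

A method that sees only $s$ must output a DAG that works for every ground truth consistent with $s$. There can be very many of these.

**Theorem 2.**

1. For $d\ge3$ and $N\ge2^{d-2}$, there is a similarity on $N$ points with the following property. At least $(\lfloor N/2^{d-3}\rfloor-1)^{2^{d-3}}$ distinct sets occur in its exact additive representations by unions of $d$ hierarchies.
2. For $d\ge2$ and $N\ge2^d$, there is a similarity on $N$ points for which at least $\lfloor N/2^d\rfloor\,2^{2^{d-1}}$ distinct sets occur in its exact additive representations with at most $d$ labels per point.

A DAG that is computed from $s$ and guaranteed to contain the ground truth needs at least this many nodes in the respective settings.

*Proof.* Fix $h\ge0$ and $n\ge2$. Take $2^h$ disjoint ordered groups $G_g$ of $n$ points each, indexed by $g\in\{0,1\}^h$. Choose thresholds $t_g\in\{1,\dots,n-1\}$. Put $\sigma(x)=0$ on the first $t_g$ points of $G_g$, and $\sigma(x)=1$ on the rest.

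For each $c\in\{0,1\}$, take the following clusters:

- $S_c=\{x:\sigma(x)=c\}$, with weight $1$;
- for each binary string $v$ of length $j$, where $0\le j<h$, the set
$$S_{v,c}=\bigcup_{g\text{ extends }v}\{x\in G_g:\ \sigma(x)+g_{j+1}\equiv c\pmod 2\},$$
with weight $2^j$.

These clusters form $h+1$ partitions. Here and below, the weights of coinciding sets are added.

Let $x\in G_g$ and $y\in G_{g'}$ with $g\ne g'$, and let $\ell$ be the length of the longest common prefix of $g$ and $g'$.

**Case A: $\sigma(x)=\sigma(y)$.** The points share one $S_c$ and one set at each level $j<\ell$, and no others. Their similarity is $1+\sum_{j<\ell}2^j=2^\ell$.

**Case B: $\sigma(x)\ne\sigma(y)$.** They share only one set, at level $\ell$. Their similarity is again $2^\ell$.

So similarities between groups do not depend on $\sigma$. Within a group, the similarity is $2^h$ if $\sigma(x)=\sigma(y)$, and $0$ otherwise.

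For (1), take $h=d-3$ and $n=\lfloor N/2^h\rfloor$. In each group $G_g$, and for each $t\in\{1,\dots,n-1\}\setminus\{t_g\}$, add two clusters of weight $2^h$: the first $t$ points and the last $n-t$ points. The prefixes form one hierarchy and the suffixes another, making $d$ in total. The points in positions $i$ and $i'$ of a group now have similarity $2^h(n-1-|i-i'|)$. Thus $s$ is the same for all choices of thresholds, while $S_0$ takes $(n-1)^{2^h}$ values.

For (2), take $h=d-1$ and $n=2$, and add no further clusters. Either point of each group may be placed first without changing $s$. This gives $2^{2^{d-1}}$ choices of $S_0$ on $2^d$ points. Take $\lfloor N/2^d\rfloor$ disjoint copies.

In both parts, leftover points belong to no cluster. □

For five hierarchies the bound is $\Omega(N^4)$. No method limited to $O(N^2)$ nodes can then guarantee exact recovery. This includes LLAMA with any linkage computed from $s$. Methods based only on ranks already fail for three hierarchies.

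**Proposition 3.** Suppose a DAG is determined by the ordering of the values $s(x,y)$. If it contains the ground truth whenever $s$ is exactly additive over three hierarchies, then it has $2^N-1$ nodes on some input.

*Proof.* Let $X=\{1,\dots,N\}$. Give every prefix weight $2$ and every suffix weight $2N$. For $i<j$, the similarities $2(N-j+1)+2Ni$ are distinct even integers. Now add any nonempty set $C$, with weight $1$, as the third hierarchy. The ordering does not change, so the same DAG must contain every $C$. □

## 4 Jaccard-Based Recovery in Near-Linear Size

Approximate recovery needs far fewer nodes. Following the evaluation in Monath et al. (2021), we measure size by the average number of clusters per point, $\frac1N\sum_{D\in\mathcal D}|D|$. We measure accuracy for a target partition $\mathcal H^\star$ by

$$\text{Jacc/pt}(\mathcal D,\mathcal H^\star)=\sum_{C\in\mathcal H^\star}\frac{|C|}N\,\max_{D\in\mathcal D}\frac{|C\cap D|}{|C\cup D|}.$$

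Throughout this section, $s$ is $(d,\delta)$-additive and $\mathcal F\subseteq\mathcal T_1\cup\dots\cup\mathcal T_d$ for unknown hierarchies $\mathcal T_t$. We prune the output of Algorithm 1. The main step is to find a sparse set of pairs that contains all the internal pairs of most target clusters.

### 4.1 A Graph on Pairs

Let $\Gamma$ be the graph whose vertices are all pairs. Distinct vertices $(x,y)$ and $(x',y')$ are adjacent if they share a point, or if they are disjoint and $(x,x')$ is orthogonal to $(y,y')$. This graph can be computed from $s$. Put

$$L=\lceil\log_{3/2}N\rceil,\qquad\Lambda=(2L)^d.$$

**Lemma 6.**

1. The vertices of $\Gamma$ can be partitioned into cliques $A_i\times A_i'$ with $\sum_i|A_i|\le N\Lambda$ and $\sum_i|A_i'|\le N\Lambda$.
2. Take any disjoint members of $\mathcal F$ of weight above $8\delta$, and choose one pair inside each. The chosen pairs form a union of at most $\Lambda$ independent sets of $\Gamma$.

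*Proof.* Extend each $\mathcal T_t$ to a binary tree with leaf set $X$. We use the following fact.

> $(*)$ If $T\in\mathcal T_t$, then no member of $\mathcal T_t$ splits both a pair inside $T$ and a pair outside $T$.

This holds because each member is contained in $T$, contains $T$, or is disjoint from $T$.

For any $S\subseteq X$ with $|S|\ge2$, some $T\in\mathcal T_t$ satisfies $|S|/3\le|S\cap T|\le2|S|/3$. To find it, descend from the root, always entering the child with more points of $S$, until at most $2|S|/3$ remain. Divide $S$ into $S\cap T$ and $S\setminus T$. Doing this recursively from $X$ gives at most $L$ levels of divisions.

Each pair $(x,y)$ is separated at exactly one division for $\mathcal T_t$. Its *$t$-address* records that division and whether $x\in T$. Its *$t$-color* records only the level of that division and whether $x\in T$. Its *address* and *color* are the corresponding $d$-tuples. There are at most $\Lambda$ colors.

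For (1), the pairs with a given address form a product $A\times A'$. Each point lies in $A$ for at most $L^d$ addresses, and likewise in $A'$. This gives the two sums. If $(x,y)$ and $(x',y')$ are disjoint and have the same address, then $(*)$ shows that no member of $\mathcal F$ splits both $(x,x')$ and $(y,y')$. These two pairs are thus orthogonal, and $A\times A'$ is a clique.

For (2), let $(x,y)$ and $(x',y')$ be chosen pairs of the same color, with $(x,y)$ chosen inside $C$. Apply (2) to $\langle(x,x'),(y,y')\rangle$. The set $C$ contributes $w_C$. A set $B\in\mathcal T_t$ contributes negatively only if its trace on the four points is $\{x,y'\}$ or $\{x',y\}$. Such a $B$ splits all of $(x,x')$, $(y,y')$, $(x,y)$ and $(x',y')$. There are two cases.

**Case A: the $t$-addresses agree.** Then $(*)$ forbids $B$ from splitting both $(x,x')$ and $(y,y')$.

**Case B: the $t$-addresses differ.** Then $\{x,y\}$ and $\{x',y'\}$ lie in different sets at the same level. An earlier division separated these sets, so $(*)$ forbids $B$ from splitting both $(x,y)$ and $(x',y')$.

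Hence $\langle(x,x'),(y,y')\rangle\ge w_C-4\delta>4\delta$. The two vertices are not adjacent. □

Let $\alpha(G)$ be the independence number of a graph $G$. We use the following consequence of approximate optimization over the theta body (Grötschel et al., 1988, Chapter 9). In polynomial time, one can find nonnegative vertex weights of total at least $\alpha(G)/2$ such that every clique has weight at most $1$.

**Lemma 7.** Given $Z>0$, one can compute in polynomial time a set $E$ of pairs with

$$|E|\le3N\Lambda Z\qquad\text{and}\qquad\alpha(\Gamma-E)\le6N\Lambda/Z.$$

*Proof.* Put $q=N\Lambda/Z$. At most $q$ cliques in Lemma 6(1) have $|A_i'|>Z$. Let $E_0$ be the union of the other cliques, so that $|E_0|\le N\Lambda Z$. The algorithm does not know $E_0$.

Give each vertex a load, initially zero, and let $E$ always be the set of vertices of load at least $1$. Repeat the following step. Compute weights on $\Gamma-E$ as above. If their total is at most $3q$, stop. Otherwise add the weights to the loads.

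On stopping, $\alpha(\Gamma-E)\le6q$. Loads stay below $2$, and each update adds at least $1/2$ in total. So there are at most $4N^2$ updates.

Each update puts weight at most $q$ outside $E_0$, which is less than a third of its total. At least two thirds of all load therefore lies on $E_0$. The total load, and hence $|E|$, is at most $\frac32\cdot2|E_0|\le3N\Lambda Z$. □

### 4.2 Jaccard Recovery Theorem

**Theorem 3.** Given a $(d,\delta)$-additive similarity whose ground truth $\mathcal F$ is a union of $d$ hierarchies, let $0<\varepsilon<1$. For some $c=2^{O(d\log d)}$, one can compute in time $O_d(N^c)$ a DAG-structured clustering $\mathcal D$ such that:

1. the average number of clusters per point is $O_d((\log N/\varepsilon)^c)$;
2. $\text{Jacc/pt}(\mathcal D,\mathcal H^\star)\ge1-\varepsilon$ for every partition $\mathcal H^\star$ of $X$ into singletons and members of $\mathcal F$ of weight above $8\delta$.

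*Proof.* **Construction.** Let $J=1+\lfloor\log_2N\rfloor$ and $\eta=\varepsilon/(6J)$. For each of the $J$ scales $K=1,2,4,\dots,2^{J-1}$, apply Lemma 7 with $Z=12K\Lambda^2/\eta$ to obtain a set $E_K$.

Call a point *busy* at scale $K$ if it is the first entry of more than $36K\Lambda^3/\eta^2$ pairs of $E_K$. Since $|E_K|\le36NK\Lambda^3/\eta$, at most $\eta N$ points are busy.

Let $\mathcal C_K$ consist of the admissible sets $C$ such that:

- $K\le|C|<2K$;
- every pair inside $C$ belongs to $E_K$;
- at most half the points of $C$ are busy.

Greedily choose a maximal subfamily $\mathcal D_K\subseteq\mathcal C_K$ whose pairwise symmetric differences exceed $\varepsilon K/2$. Output all the $\mathcal D_K$, together with $X$ and the singletons. The running time follows from Theorem 1 and Lemma 7.

**Accuracy.** Fix $\mathcal H^\star$. Its singletons are in $\mathcal D$, and its other clusters are admissible by Lemma 4.

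Consider the clusters of $\mathcal H^\star$ with size in $[K,2K)$ that contain a pair outside $E_K$. Choose one such pair from each. By Lemmas 6(2) and 7, the number of these clusters is at most

$$\Lambda\cdot6N\Lambda/Z=\eta N/(2K).$$

They cover at most $\eta N$ points. The clusters in which more than half the points are busy cover at most $2\eta N$ points. Over all scales, these two kinds of clusters cover at most $3\eta JN=\varepsilon N/2$ points.

Every other nonsingleton cluster $C\in\mathcal H^\star$ belongs to some $\mathcal C_K$. By maximality, some $D\in\mathcal D_K$ has $|C\triangle D|\le\varepsilon K/2$. The Jaccard similarity of $C$ and $D$ is then at least $1-\varepsilon/2$. Thus Jacc/pt is at least $(1-\varepsilon/2)^2\ge1-\varepsilon$.

**Size.** Fix $K$ and a point $x$ that is not busy. Suppose $x$ belongs to $m\ge2$ members of $\mathcal D_K$. They all lie in

$$U=\{x\}\cup\{y:(x,y)\in E_K\},\qquad\text{where }|U|\le37K\Lambda^3/\eta^2.$$

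Any two of them differ on at least a fraction $\gamma=\varepsilon\eta^2/(74\Lambda^3)$ of $U$.

Sample $\lceil2\gamma^{-1}\ln m\rceil$ points of $U$ uniformly and independently. Two given members have the same trace on the sample with probability at most $m^{-2}$. So for some sample all $m$ traces are distinct. These traces are admissible in the sample, and Proposition 1 gives

$$m=O_d\big((\gamma^{-1}\ln m)^{2\tau}\big).$$

Since $(\ln m)^{2\tau}=O_d(\sqrt m)$, we get $m=O_d(\gamma^{-4\tau})$.

At least half the points of each member of $\mathcal D_K$ are not busy. Therefore $\sum_{D\in\mathcal D_K}|D|=O_d(N\gamma^{-4\tau})$. Finally, $\gamma^{-1}=O_d((\log N)^{3d+2}/\varepsilon^3)$, and summing over the $J$ scales proves (1). □

## 5 Cover-Based Ground Truth

In multi-label data, each point lies in only a few clusters. In this case exact recovery is possible in linear size, and additivity is not needed. Write $\mathcal F(x)=\{C\in\mathcal F:x\in C\}$.

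**Definition 4 (Monotone similarity).** A symmetric similarity $s$ is *$(d,\delta)$-monotone with ground truth $\mathcal F$* if $|\mathcal F(x)|\le d$ for all $x$, and there is a function $\phi$ on subfamilies of $\mathcal F$ such that

$$\big|s(x,y)-\phi(\mathcal F(x)\cap\mathcal F(y))\big|\le\delta\quad\text{for }x\ne y,\qquad\phi(\mathcal K')>\phi(\mathcal K)+4\delta\quad\text{for }\mathcal K\subsetneq\mathcal K'.$$

Put $t=d2^d$. Call a set $Y\subseteq X\setminus\{x\}$ of $t$ points *level for $x$* if two conditions hold. The values $s(y,y')$, for distinct $y,y'\in Y$, lie in an interval of length $2\delta$. The values $s(x,y)$, for $y\in Y$, also lie in an interval of length $2\delta$.

**Lemma 8.** Given a $(d,\delta)$-monotone similarity, let $Y$ be level for $x$. Then $\mathcal F(x)\cap\mathcal F(y)$ is the same for all $y\in Y$.

*Proof.* If two observed similarities differ by at most $2\delta$, their values of $\phi$ differ by at most $4\delta$. If the two families of shared labels are also nested, they must be equal. We use this three times.

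Fix $y_0\in Y$. Since $t-1>(d-1)2^d$, there are $d$ other points $y_1,\dots,y_d\in Y$ with the same intersection $\mathcal K=\mathcal F(y_0)\cap\mathcal F(y_i)$. Any two of these points share at least $\mathcal K$, and hence exactly $\mathcal K$. The $d+1$ families $\mathcal F(y_i)\setminus\mathcal K$, for $0\le i\le d$, are thus pairwise disjoint.

Let $y$ be any other point of $Y$. Its at most $d$ labels miss one of these families, say the $i$-th. Then $\mathcal F(y)\cap\mathcal F(y_i)\subseteq\mathcal K$, and so equality holds. Hence $\mathcal K\subseteq\mathcal F(y)$ for all $y\in Y$.

The labels of $x$ also miss one of the families, say the $j$-th. For every $y\in Y$,

$$\mathcal F(x)\cap\mathcal F(y_j)=\mathcal F(x)\cap\mathcal K\subseteq\mathcal F(x)\cap\mathcal F(y),$$

and once more equality holds. □

**Theorem 4.** Given a $(d,\delta)$-monotone similarity with ground truth $\mathcal F$, one can list in time $O_d(N^2)$ the nodes of a DAG-structured clustering $\mathcal D\supseteq\mathcal F$ with $|\mathcal D|\le2^{2^{O(d^2)}}N$.

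*Proof.* The sunflower lemma (Erdős and Rado, 1960) says that any family of more than $r!(t-1)^r$ sets of size $r$ includes $t$ sets whose pairwise intersections all coincide. Put

$$R=2^d(d+1)!\,(t-1)^{d+1}=2^{O(d^2)}.$$

Fix $x$. We claim that any $R+1$ other points include a level set for $x$. More than $R/2^d$ of them have the same value of $\mathcal F(x)\cap\mathcal F(y)$. Pad their label sets to size $d+1$ with private elements, and apply the sunflower lemma. The resulting $t$ points are level for $x$.

Now scan $X\setminus\{x\}$, maintaining groups with one representative each. Each new point starts its own group. Whenever there are $R+1$ groups, find a level set among the representatives by exhaustive search, and merge its groups. This takes time $O_d(N)$.

By Lemma 8, $\mathcal F(x)\cap\mathcal F(y)$ is constant on each group. Every cluster containing $x$ is therefore the union of $\{x\}$ with some of the at most $R$ final groups. Output all such unions, for every $x$. They include $X$ and the singletons. □

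By Theorem 2(2), the factor multiplying $N$ must be doubly exponential in $d$.

## 6 Related Work

**Additive clustering and multiple trees.** The additive model is due to Shepard and Arabie (1979), and Carroll and Pruzansky (1980) fit sums of trees to similarity data. The closest guarantees are those of Bandelt and Dress (1989, 1992). Their weak clusters and split decomposition give $O(N^2)$ candidates. These include the ground truth when it is a weak hierarchy or a weakly compatible split system. Those classes contain all unions of two trees, as well as some families of unbounded width that we do not cover.

They do not contain all unions of three trees. The Hamming cube $\{0,1\}^3$ is a sum of three cuts, and split decomposition finds none of them (see Culbertson et al., 2015). Weak clusters depend only on ranks, so Proposition 3 explains why that method stops at two hierarchies. We know of no earlier polynomial bound for three arbitrary hierarchies, even with unlimited computation. The four-point expression $\langle p,q\rangle$ and the insertion of one point at a time both come from this literature.

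**Lists and overlapping clusters.** Balcan et al. (2008) introduced the goal of returning a list or tree that contains the target. Monath et al. (2019, 2021) pursue it for one partition under model-based separation. Arora et al. (2012) and Balcan et al. (2013) find overlapping communities whose members are distinguished from outsiders by a gap. Huleihel et al. (2019) recover overlapping clusters in random models, and in the worst case under additional conditions on the memberships. We require neither a gap between members and outsiders nor a unique representation.

**Techniques.** Lemma 2 is a sampling argument in the style of Clarkson and Shor (1989). The three steps of Lemma 5 follow the piercing method of Alon and Kleitman (1992), which Matoušek (2004) applied to bounded VC dimension. The cancellation in Theorem 2 is the orthogonality of the Haar matrix, whose sparsity was studied by Cheon and Shader (2000). The packing argument in Theorem 3 is that of Dudley (1978). Lemma 8 is related to the theorem of Deza (1974) on equidistant set systems.

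## 7 Conclusion

For additive similarities of bounded width, a DAG of polynomial size contains the whole overlapping ground truth and can be found in polynomial time.

**How large must the DAG be?** For $d\ge3$, the optimal exponent of $N$ lies between $2^{d-3}$ and $2^{O(d\log d)}$. We have not closed this gap. The extra logarithm arises only in Lemma 3. We also leave open whether Theorem 3 extends to all families of width $d$, and whether its small DAG can be built without first listing all admissible sets.
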